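\documentclass[10pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{notation*}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xo}{x^{\mathrm{old}}}
\newcommand{\xn}{x^{\mathrm{new}}}

\begin{document}

\title{\bf A Short Proof of Locality in Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rebeschini and Tatikonda computed the sensitivity of the minimizer of a strongly convex function to its linear constraints, and deduced that optimal flows on expanders respond to a perturbation by an amount that decays exponentially with the distance from it. We give short, self-contained proofs of both results. The sensitivity theorem follows from one use of strong convexity, with no inverse or implicit function theorem. The decay theorem follows because $r$ steps of random-walk averaging shrink an electrical potential but do not change it at distance $r$ or more from its sources. We correct a slip in the printed decay constant. We also show that the bias bound stated for their localized algorithm is false, and we prove it after a change of boundary condition.
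\end{abstract}

\section{Introduction}

When the demand changes at a few nodes of a large network, the optimal flow typically changes on every edge. It is useful to know when the change is negligible far from those nodes, since one can then hope to update the solution by a local computation. Rebeschini and Tatikonda \cite{RT} call this property locality, or decay of correlation. Their main result comes in two parts: a formula for the derivative of an optimal point with respect to the constraints \cite[Theorem 1]{RT}, and an exponential bound on this derivative for network flows on expanders \cite[Theorem 4]{RT}.

The original proof of the first part applies Hadamard's global inverse function theorem to the KKT map, after a case analysis for coercivity. The proof of the second part goes through killed random walks, hitting and commute times, Green's functions, and an expansion in eigenvectors. Later work has established decay for wider classes of problems. Brown et al.\ \cite{BRSWP} quote the sensitivity formula, which they call the main theorem of \cite{RT}, and combine it with the convergence theory of conjugate residuals. Shin, Anitescu and Zavala \cite{SAZ} combine the sensitivity theory of generalized equations with a Neumann series. Both papers assume linearly independent constraints and obtain rates in terms of condition numbers. Both approximate an inverse by a polynomial, an idea that goes back at least to Demko, Moss and Smith \cite{DMS}. Power series for the Laplacian pseudoinverse of an expander are also standard \cite{AKP,SRS}.

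Our aim is to prove both parts from first principles, using only calculus and the spectral theorem. The paper has three components, one per section. The proofs are deferred to the appendices, where those of the two main theorems take about a page together.

\textbf{1) Sensitivity of optimal points.} In Section \ref{sec:sens} we obtain \cite[Theorem 1]{RT} exactly as stated there, for a constraint matrix of any rank. We write down the proposed first-order approximation to the perturbed optimum, and strong convexity shows that its error is of smaller order. This gives the existence and the value of the derivative at once.

\textbf{2) Decay of correlation.} In Section \ref{sec:decay} we obtain the inequality that is derived in the proof of \cite[Theorem 4]{RT}, with the same rate and the same constant. The statement printed in \cite{RT} differs from that inequality in one place, where a minimum is taken over the wrong set of vertices. We show by an example that the correction cannot be avoided.

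\textbf{3) Localized algorithms.} Section \ref{sec:alg} concerns the application to reoptimization \cite[Theorem 5]{RT} and is not needed for the main theorems. We show that the bias bound stated there fails, even for balls in regular expanders. We then prove the stated bias and variance bounds for a local problem that fixes the potentials on the boundary instead of the flows across it.

\begin{notation*}
We write $M^+$ for the Moore--Penrose pseudoinverse of $M$, $\one$ for the all-one vector, $\|x\|$ for the Euclidean norm, and $\|x\|_K:=(\sum_{i\in K}x_i^2)^{1/2}$. A vector is supported on $K$ if it vanishes outside $K$. Results of \cite{RT} are numbered as in the arXiv version.
\end{notation*}

\section{Sensitivity of optimal points}\label{sec:sens}

Let $f:\R^N\to\R$ be twice continuously differentiable and strongly convex. That is, for some $\alpha>0$ and all $x,y$,
\begin{equation}\label{eq:sc}
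\alpha\|x-y\|^2\le (x-y)^T(\nabla f(x)-\nabla f(y)).
\end{equation}
Let $A$ be any real matrix with $N$ columns. For $b\in\im(A)$, let $x^\star(b)$ be the unique minimizer of $f(x)$ subject to $Ax=b$, and set
\[
\Sigma(b):=\nabla^2f(x^\star(b))^{-1},\qquad L(b):=A\Sigma(b)A^T,\qquad J(b):=\Sigma(b)A^TL(b)^+.
\]
The following is \cite[Theorem 1]{RT}. We prove it in Appendix \ref{app:sens}.

\begin{theorem}[Sensitivity of the optimal point]\label{thm:sens}
The map $x^\star$ is continuously differentiable on $\im(A)$. For every differentiable curve $\varepsilon\mapsto b(\varepsilon)\in\im(A)$,
\[
\frac{dx^\star(b(\varepsilon))}{d\varepsilon}=J(b(\varepsilon))\,\frac{db(\varepsilon)}{d\varepsilon}.
\]
\end{theorem}

Since $x^\star$ is already defined on all of $\im(A)$ and differentiability is a local property, no global inversion is needed. One could follow the classical route \cite{Fiacco}: remove redundant constraints, check that the KKT matrix is nonsingular, apply the implicit function theorem, and solve the linearized system. Our proof omits these four steps and never differentiates a multiplier. It tests a trial point against \eqref{eq:sc}. Estimating the distance from a trial point to the optimum in this way is a familiar device in perturbation analysis \cite{BS}.

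\section{Locality: decay of correlation}\label{sec:decay}

Let $\vec G=(V,\vec E)$ be an orientation of a simple connected graph $G$ with $n\ge2$ vertices and graph distance $\dist$. Let $A$ be its vertex-edge incidence matrix, so that $(A^Th)_e=h_u-h_v$ for $e=(u,v)$, and $\im(A)=\{b:\one^Tb=0\}$. The network flow problem is the problem of Section \ref{sec:sens} with $f(x)=\sum_e f_e(x_e)$, where each $f_e$ is strongly convex and twice continuously differentiable. Here $\Sigma(b)$ is diagonal, with entries $\sigma_e(b)=1/f_e''(x^\star(b)_e)>0$.

\subsection{Potentials and random walks}

Fix any positive edge weights $\sigma_e$, and let $\Sigma$ be the diagonal matrix they form. Let $W$ be the weighted adjacency matrix of $G$, and $D$ the diagonal matrix of the degrees $d_v:=\sum_uW_{vu}$. The Laplacian and the random-walk matrix are
\[
L:=A\Sigma A^T=D-W,\qquad P:=D^{-1}W.
\]
The matrix $P$ is self-adjoint for the inner product with norm $|h|_D:=(h^TDh)^{1/2}$, and $P\one=\one$. Write its eigenvalues as $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$, and let $\lambda:=\max\{|\lambda_2|,|\lambda_n|\}$. Call $h$ \emph{centered} if $\one^TDh=0$. By the spectral theorem,
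\begin{equation}\label{eq:contract}
\text{if $h$ is centered, then $Ph$ is centered and }|Ph|_D\le\lambda|h|_D.
\end{equation}
The \emph{potential} of $p\in\im(A)$ is the centered solution $\phi$ of $L\phi=p$. It differs from $L^+p$ by a constant vector, so $A^T\phi=A^TL^+p$.

\begin{lemma}[Averaging the potential]\label{lem:avg}
Let $p\in\im(A)$ be supported on $Z$, let $\phi$ be its potential, and let $r\ge0$ be an integer.
\begin{enumerate}
\item[(i)] If $\dist(u,Z)\ge r$, then $(P^r\phi)_u=\phi_u$.
\item[(ii)] If $\lambda<1$, then $|P^r\phi|_D\le\dfrac{\lambda^r}{1-\lambda}\,\|D^{-1/2}p\|$.
\end{enumerate}
\end{lemma}

The vector $P^r\phi$ is the remainder of the Neumann series after $r$ terms, so the mechanism is that of \cite{DMS}, and it is also present in \cite[Lemma 5]{RT}. By working with the remainder itself, we need no representation or approximation of $L^+$. The proofs for this section are in Appendix \ref{app:decay}.

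\subsection{Decay of correlation for expanders}

For a nonempty set $U\subseteq V$, let $k_U$ be the maximum (unweighted) degree of the subgraph induced by $U$, and let
\[
d_U:=\min_{v\in U}d_v,\qquad w_U:=\max_{u,v\in U}W_{uv}.
\]
We write $\lambda(b)$, $d_U(b)$, $w_U(b)$ to indicate that the weights are $\sigma_e(b)$, and we set $\bar\lambda:=\sup_{b\in\im(A)}\lambda(b)$. A bound with denominator zero is read as vacuous.

\begin{theorem}[Decay of correlation]\label{thm:decay}
Let $\varepsilon\mapsto b(\varepsilon)\in\im(A)$ be differentiable. Fix $\varepsilon$, and suppose that $p:=db(\varepsilon)/d\varepsilon$ is supported on a nonempty set $Z\subseteq V$. Let $\vec F\subseteq\vec E$ be nonempty, let $U$ be its set of endpoints, and let $r:=\dist(U,Z)$. Then, with the weights $\sigma_e(b(\varepsilon))$,
\begin{equation}\label{eq:pointwise}
\left\|\frac{dx^\star(b(\varepsilon))}{d\varepsilon}\right\|_{\vec F}
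\le w_U\sqrt{\frac{2k_U}{d_U}}\;\frac{\lambda^r}{1-\lambda}\;\|D^{-1/2}p\|.
\end{equation}
In particular,
\begin{equation}\label{eq:uniform}
\left\|\frac{dx^\star(b(\varepsilon))}{d\varepsilon}\right\|_{\vec F}
\le c\,\frac{\bar\lambda^r}{1-\bar\lambda}\,\|p\|_Z,
\qquad
c:=\sup_{b\in\im(A)}\frac{\sqrt{2k_U}\;w_U(b)}{\sqrt{d_U(b)\,d_Z(b)}}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:pointwise} is exactly the bound reached in \cite[Appendix D]{RT} before the last step of the proof. That step bounds $d_z$ from below by $d_U$ for $z\in Z$, and so \cite[Theorem 4]{RT} is printed with $d_U(b)$ in place of $\sqrt{d_U(b)d_Z(b)}$. The printed form follows from \eqref{eq:pointwise} whenever $d_Z\ge d_U$. In general it is false, even up to a universal factor.

\begin{example}[The degrees on $Z$ are needed]\label{ex:const}
Take a triangle with unit weights, and let $\vec F$ consist of one of its edges $(u,v)$. Attach to each of $u$ and $v$ a path of $r$ edges, with weights $\delta,\delta^2,\dots,\delta^r$ going outward. Let $f_e(x)=x^2/(2\sigma_e)$, so that the weights do not depend on $b$. Let $b(\varepsilon)=\varepsilon p$, where $p$ is $1$ at the tip of the first path, $-1$ at the tip of the second, and $0$ elsewhere. In the flow $x^\star(p)$, one unit enters the triangle at $u$ and leaves it at $v$. Hence the left side of \eqref{eq:uniform} is $2/3$ for all $r$ and $\delta$.

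As $\delta\to0$, the matrix $P$ tends to a block triangular matrix whose diagonal blocks are the simple walk on the triangle and a nilpotent matrix. So $\lambda\to1/2$. Also $k_U=w_U=1$, $d_U\to2$ and $\|p\|=\sqrt2$. The printed bound therefore tends to $2^{1-r}$, which is less than $2/3$ for every $r\ge2$.
\end{example}

The two companion estimates of \cite{RT} come from the same computation. For an edge $g$, let $\nabla_gx^\star(b)$ be the derivative of $x^\star$ in the direction of column $g$ of $A$.

\begin{corollary}[Set-to-point and point-to-set decay]\label{cor:both}
Let $Z$ be the set of endpoints of an edge $g$, and let $\vec F,U,r$ be as in Theorem \ref{thm:decay}. With the weights $\sigma_e(b)$, set $M:=\frac{2\sqrt{k_U}}{\sqrt{d_Ud_Z}}\frac{\lambda^r}{1-\lambda}$. Then
\[
\Big(\sum_{e\in\vec F}(\nabla_gx^\star(b)_e)^2\Big)^{1/2}\le w_UM,
\qquad
\Big(\sum_{e\in\vec F}(\nabla_ex^\star(b)_g)^2\Big)^{1/2}\le\sigma_gM.
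\]
\end{corollary}

Taking suprema over $b$ gives \cite[Corollary 2]{RT} with the corrected constant, and \cite[Lemma 2]{RT} as printed.

\begin{remark}[Green's functions]
We do not use the Green's function formula of \cite[Theorem 3]{RT}, but it is easy to recover when $\lambda<1$, that is, when $G$ is not bipartite. The vector $D^{-1}p=(I-P)\phi$ is centered, so \eqref{eq:contract} gives $\phi=\sum_{t\ge0}P^tD^{-1}p$. For $e=(u,v)$, Theorem \ref{thm:sens} then yields
\[
\frac{dx^\star(b(\varepsilon))_e}{d\varepsilon}=\sigma_e(\phi_u-\phi_v)
=\sigma_e\sum_{z\in V}\frac{p_z}{d_z}\sum_{t\ge0}(P^t_{uz}-P^t_{vz}).
\]
Each inner series converges because the indicator of $z$ is the sum of a constant vector and a centered one. On a bipartite graph these series diverge.
\end{remark}

\section{Localized algorithms and boundary conditions}\label{sec:alg}

Assume now that $0<\alpha\le f_e''\le\beta$ for all $e$. Let $k_-$ and $k_+$ be the minimum and maximum degrees of $G$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of its unweighted adjacency matrix. Following \cite{RT}, set $\mu:=\max\{|\mu_2|,|\mu_n|\}$ and
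\[
Q:=\frac\beta\alpha,\qquad \rho:=\frac{Q(k_++\mu)}{k_-}-1,\qquad c_0:=\frac{\sqrt{2k_+}}{k_-}\,Q,
\]
and assume $\rho<1$. The constant in \eqref{eq:uniform} satisfies $c\le c_0$, so the correction above costs nothing in this setting.

We are given $\xo:=x^\star(b)$, and we want to approximate $\xn:=x^\star(b+p)$, where $p\in\im(A)$ is supported on a nonempty set $Z$. Only the edges of a subgraph $\vec G'=(V',\vec E')$ with $Z\subseteq V'$ may be updated. Let $\Delta$ be the set of vertices of $V'$ that meet an edge outside $\vec E'$. For an induced subgraph this is the inner boundary of \cite{RT}. If an algorithm has iterates $x^{(t)}$ and limit $\hat x$, its \emph{bias} is $\xn-\hat x$ and its \emph{variance} is $\hat x-x^{(t)}$.

\subsection{Fixing the flows}

In \cite{RT}, the limit $\hat x$ minimizes $f$ subject to $Ax=b+p$ and $x=\xo$ outside $\vec E'$. Theorem 5 there asserts, for projected gradient descent on a connected $\vec G'\ne\vec G$, that
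\begin{equation}\label{eq:claimed}
\|\xn-\hat x\|\le\gamma\|p\|\frac{\rho^{\dist(\Delta,Z)}}{(1-\rho)^2},
\qquad
\|\hat x-x^{(t)}\|\le c_0\|p\|\frac{e^{-t/(2Q)}}{1-\rho},
\end{equation}
with $\gamma:=c_0(1+c_0\sqrt{k_+-1})$. The proof uses $k_-$ as a lower bound for the degrees within $\vec G'$ (see \cite[Appendix E.1]{RT}). These degrees can be smaller, and the first bound in \eqref{eq:claimed} fails.

\begin{example}[The bias need not decay]\label{ex:bias}
By \cite{LPS}, there are connected $6$-regular graphs with $\mu\le2\sqrt5$ and arbitrarily large girth. Take $f_e(x)=x^2/2$ and $b=0$, so that $Q=1$ and $\rho\le\sqrt5/3$. The matrix $A^TL^+A$ is a projection of rank $n-1$ and there are $3n$ edges, so its diagonal entry at some edge $e=(u,v)$ is less than $1/3$. Let $p$ be column $e$ of $A$ and $Z=\{u,v\}$. Then $\xn_e=(A^TL^+p)_e<1/3$.

Let $\vec G'$ be induced by the ball of radius $R\ge1$ around $u$, in a graph of girth greater than $2R+1$. This subgraph is a tree, so the only solution of $Ax=p$ supported on it is the unit flow on $e$. The bias thus has norm greater than $2/3$. But $\dist(\Delta,Z)=R-1$, so the asserted bound tends to $0$ as $R\to\infty$.
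\end{example}

\subsection{Fixing the potentials}

The example applies to every update that is supported on $\vec G'$ and exactly feasible. We therefore relax conservation on $\Delta$. With $S:=V'\setminus\Delta$, let $\hat x$ solve
\begin{equation}\label{eq:local}
\begin{aligned}
\text{minimize}\quad& f(x)-\nabla f(\xo)^Tx\\
\text{subject to}\quad& (Ax)_v=b_v+p_v\quad\text{for all }v\in S.
\end{aligned}
\end{equation}
This problem is feasible, since $\xn$ satisfies the constraints. Let $x^{(t)}$ be the iterates of projected gradient descent for \eqref{eq:local}, with step $1/\beta$ and $x^{(0)}=\xo$. An edge outside $\vec E'$ appears in no constraint and starts with zero gradient, so it is never updated.

Problem \eqref{eq:local} holds the multipliers outside $S$ at their old values. This idea is not new. Related subproblems appear in \cite{BRSWP} and in overlapping Schwarz methods \cite{Schwarz}, and boundary voltages are frozen for a warm start in \cite{AV}. The two boundary conditions correspond to the free and wired currents of \cite[Chapter 9]{LP}. Lemma \ref{lem:avg} gives the following bounds, proved in Appendix \ref{app:alg}.

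\begin{theorem}[Error of the localized algorithm]\label{thm:alg}
If $\vec G'=\vec G$, then $\hat x=\xn$. Otherwise,
\[
\|\xn-\hat x\|\le c_0\|p\|\frac{\rho^{\dist(\Delta,Z)}}{1-\rho}.
\]
In both cases $\|\hat x-x^{(t)}\|\le c_0\|p\|(1-1/Q)^t/(1-\rho)$. In particular, the bounds \eqref{eq:claimed} hold for problem \eqref{eq:local}.
\end{theorem}

The price is the residual $A\hat x-b-p=A(\hat x-\xn)$. It is supported on $\Delta$, and its norm is at most $\sqrt{2k_+}$ times that of the bias.

\section{Conclusions}

Locality for network flows rests on two elementary facts. Strong convexity identifies the derivative of the optimal flow as an electrical flow, and away from the sources its potential $\phi$ can be replaced by the exponentially smaller vector $P^r\phi$. The same replacement controls local reoptimization with fixed boundary potentials. If exact feasibility is required, expansion of the whole graph is not enough.

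\appendix

\section{Sensitivity}\label{app:sens}

\begin{proof}[Proof of Theorem \ref{thm:sens}]
Since $\Sigma(b)$ is positive definite, the symmetric matrix $L(b)$ has kernel $\Ker(A^T)$ and hence image $\im(A)$. So $AJ(b)h=L(b)L(b)^+h=h$ for $h\in\im(A)$. For such $h$, set
\[
y:=x^\star(b)+J(b)h,\qquad w:=y-x^\star(b+h).
\]
Then $Aw=0$. As $\nabla f$ is differentiable at $x^\star(b)$ with derivative $\Sigma(b)^{-1}$,
\[
\nabla f(y)=\nabla f(x^\star(b))+A^TL(b)^+h+R(h),\qquad \|R(h)\|=o(\|h\|).
\]
The vector $w\in\Ker(A)$ is orthogonal to $A^TL(b)^+h$. By optimality, it is also orthogonal to $\nabla f(x^\star(b))$ and to $\nabla f(x^\star(b+h))$. Therefore \eqref{eq:sc} gives
\[
\alpha\|w\|^2\le w^T\big(\nabla f(y)-\nabla f(x^\star(b+h))\big)=w^TR(h)\le\|w\|\,\|R(h)\|.
\]
Thus $\|w\|=o(\|h\|)$, which says that $x^\star$ is differentiable at $b$ along $\im(A)$, with derivative $J(b)$. The formula for curves is the chain rule.

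In particular $x^\star$ is continuous, and so are $\Sigma$ and $L$. If $\Pi$ is the orthogonal projection onto $\Ker(A^T)$, then $L(b)^+=(L(b)+\Pi)^{-1}-\Pi$. Hence $J$ is continuous.
\end{proof}

\section{Decay of correlation}\label{app:decay}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
The equation $L\phi=p$ reads $\phi=P\phi+D^{-1}p$.

(i) The case $r=0$ is trivial. If $\dist(u,Z)\ge r+1$, then $p_u=0$ and every neighbor of $u$ is at distance at least $r$ from $Z$. By induction, $(P^{r+1}\phi)_u=(P\phi)_u=\phi_u$.

(ii) By \eqref{eq:contract}, we have $|\phi|_D\le\lambda|\phi|_D+\|D^{-1/2}p\|$ and $|P^r\phi|_D\le\lambda^r|\phi|_D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
For every $h\in\R^V$,
\begin{equation}\label{eq:edge}
\|A^Th\|_{\vec F}^2\le2\sum_{(u,v)\in\vec F}(h_u^2+h_v^2)\le2k_U\sum_{u\in U}h_u^2\le\frac{2k_U}{d_U}\,|h|_D^2.
\end{equation}
Let $\phi$ be the potential of $p$. By Lemma \ref{lem:avg}(i), $\phi=P^r\phi$ on $U$. So \eqref{eq:edge} and Lemma \ref{lem:avg}(ii) give
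\begin{equation}\label{eq:core}
\|A^T\phi\|_{\vec F}=\|A^TP^r\phi\|_{\vec F}\le\sqrt{\frac{2k_U}{d_U}}\;\frac{\lambda^r}{1-\lambda}\;\|D^{-1/2}p\|.
\end{equation}
By Theorem \ref{thm:sens}, the derivative of the flow is $\Sigma A^T\phi$. Since $\sigma_e\le w_U$ on $\vec F$, this proves \eqref{eq:pointwise}. For \eqref{eq:uniform}, note that $\|D^{-1/2}p\|\le\|p\|_Z/\sqrt{d_Z}$ and that $s^r/(1-s)$ is increasing on $[0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:both}]
Let $p$ be column $g$ of $A$, and let $\phi$ be its potential. As $\|p\|=\sqrt2$, inequality \eqref{eq:core} gives $\|A^T\phi\|_{\vec F}\le M$. By Theorem \ref{thm:sens} and the symmetry of $A^TL^+A$, we have $\nabla_gx^\star(b)_e=\sigma_e(A^T\phi)_e$ and $\nabla_ex^\star(b)_g=\sigma_g(A^T\phi)_e$.
\end{proof}

\section{Localized algorithm}\label{app:alg}

The bias estimate below follows the pattern of C\'ea's lemma \cite{Ciarlet}, with $\phi-P^r\phi$ as the local approximation to $\phi$.

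\begin{proof}[Proof of Theorem \ref{thm:alg}]
\textbf{Spectral bound.} Take any weights in $[1/\beta,1/\alpha]$, and let $B$ be the unweighted adjacency matrix of $G$. We have $k_-I-B\preceq AA^T\preceq k_+I-B$ and, for $h\ne0$,
\[
\frac1{Qk_+}\,\frac{h^TAA^Th}{h^Th}\le\frac{h^TLh}{h^TDh}\le\frac Q{k_-}\,\frac{h^TAA^Th}{h^Th}.
\]
The min-max values of the middle quotient are the numbers $1-\lambda_i$. The Courant--Fischer theorem therefore gives
\[
1-\lambda_n\le\frac{Q(k_++\mu)}{k_-}=1+\rho,\qquad
1-\lambda_2\ge\frac{k_--\mu}{Qk_+}\ge2-\frac{Qk_+}{k_-}-\frac{Q\mu}{k_-}=1-\rho,
\]
where we used $1/a\ge2-a$ for $a=Qk_+/k_-$, and $1/(Qk_+)\le Q/k_-$. So $\lambda\le\rho$. All weighted degrees are at least $k_-/\beta$. Hence Lemma \ref{lem:avg}(ii) and \eqref{eq:edge} with $\vec F=\vec E$ show that the potential $\phi$ of $p$ satisfies
\begin{equation}\label{eq:global}
\|A^TP^r\phi\|\le\alpha c_0\|p\|\frac{\rho^r}{1-\rho}\qquad\text{for all }r\ge0.
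\end{equation}

\textbf{Bias term.} By optimality there are $\phi,\psi\in\R^V$, with $\psi$ supported on $S$, such that
\[
\nabla f(\xn)-\nabla f(\xo)=A^T\phi,\qquad \nabla f(\hat x)-\nabla f(\xo)=A^T\psi.
\]
The mean value theorem, applied to each $f_e'$, gives weights in $[1/\beta,1/\alpha]$ for which $\xn-\xo=\Sigma A^T\phi$. Then $L\phi=p$. After adding a constant, we may assume that $\phi$ is the potential of $p$ for these weights.

Let $w:=\xn-\hat x$. Then $Aw$ vanishes on $S$, and \eqref{eq:sc} gives $\alpha\|w\|^2\le(Aw)^T(\phi-\psi)$. If $\vec G'=\vec G$, then $S=V$ and so $w=0$. Otherwise let $r:=\dist(\Delta,Z)$. Every path from $Z$ to $V\setminus S$ meets $\Delta$, so $\phi-\psi=P^r\phi$ outside $S$ by Lemma \ref{lem:avg}(i). Therefore
\[
\alpha\|w\|^2\le(Aw)^TP^r\phi\le\|w\|\,\|A^TP^r\phi\|,
\]
and \eqref{eq:global} gives the bound on the bias.

\textbf{Variance term.} Let $y:=\hat x-\xo$. Then $Ay=p$ on $S$, and $\|A^T\psi\|\le\beta\|y\|$. Let $\phi_0$ be the potential of $p$ for the constant weights $1/\beta$, so that $AA^T\phi_0=\beta p$. By \eqref{eq:sc},
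\[
\alpha\|y\|^2\le\psi^TAy=\psi^Tp=\beta^{-1}(A^T\psi)^TA^T\phi_0\le\|y\|\,\|A^T\phi_0\|.
\]
Now \eqref{eq:global} with $r=0$ gives $\|y\|\le c_0\|p\|/(1-\rho)$. A gradient step for \eqref{eq:local} acts on each coordinate separately, with derivative $1-f_e''/\beta\in[0,1-1/Q]$. The projection is nonexpansive, and $\hat x$ is a fixed point of the iteration. Hence $\|\hat x-x^{(t)}\|\le(1-1/Q)^t\|y\|$.

Finally, \eqref{eq:claimed} follows from $c_0\le\gamma/(1-\rho)$ and $1-1/Q\le e^{-1/(2Q)}$.
\end{proof}

\end{document}
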